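\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Polynomial-Time Algorithms and Hardness for Continuous-Time Network Dynamic Pricing with Applications to Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the network dynamic pricing problem of \citet{gvr97}, a continuous-time jump Markov decision process whose state space is exponential in the number of flight legs. \citet{meng26} report that reinforcement learning scales to large instances with log-linear demand, where the optimum is not available for comparison. We determine when near-optimal prices can be computed, or learned, in polynomial time. If every itinerary uses at most two legs and all itineraries share one price sensitivity, we give a fully polynomial randomized approximation scheme for the optimal prices and the optimal policy. It applies to any number of legs and any capacities. For multinomial logit demand on the same networks, we give a polynomial-time approximation scheme. Neither restriction can be dropped. The optimal revenue is NP-hard to approximate within a constant factor with three legs per itinerary. The same holds on a single-hub network with two price sensitivities, although demand is stationary and the offline problem is bipartite matching. The algorithms rest on a polynomial mixing bound for loss networks with two-link routes.
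\end{abstract}

\section{Introduction}

Network dynamic pricing is a basic model of revenue management \citep{gvr97}. A firm sells itineraries that share the seats on $m$ flight legs, and it revises its prices continuously as seats are sold. The optimal policy is characterized by a Hamilton--Jacobi--Bellman (HJB) equation with one unknown function for each vector of remaining capacities. The size of this equation is exponential in $m$. The literature has therefore relied on fluid heuristics, decompositions and, more recently, reinforcement learning (RL).

\citet{meng26} treat the problem as a continuous-time jump Markov decision process (CTJMDP) and apply entropy-regularized $q$-learning to instances with log-linear demand. They deliberately choose small capacities, for which fluid heuristics are weak. With two legs, their policy comes within $2.39\%$ of the optimum. With eleven legs there are about $5.88\times10^{13}$ states and the optimum is unknown. The learned revenue is then $11\%$ below the fluid upper bound, and one cannot tell how much of this gap is avoidable. Their experiments raise a general question: can any scalable method be near-optimal on large networks with small capacities?

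This paper answers the question for their demand model. The starting point is that log-linear pricing is already an entropy-regularized control problem. The entropy is carried by the jump rates, and each itinerary has its own temperature, the reciprocal of its price sensitivity. Tractability is decided by the number of temperatures and the number of legs per itinerary.

\subsection{Contributions}

All guarantees below compare with the true optimal policy, and none involves an asymptotic scaling. Call a network \emph{two-leg} if each itinerary uses at most two legs. This covers every airline network that sells nonstop and one-stop trips, with any number of hubs.

\begin{itemize}
\item First, we solve two-leg networks with a common price sensitivity. The optimal prices in any state can be computed to relative error $\varepsilon$, and a $(1-\varepsilon)$-optimal policy can be run, in time polynomial in $1/\varepsilon$, the size of the network and the total demand (Theorem~\ref{thm:fpras}). The main step is a polynomial mixing bound that needs no restriction on degrees or capacities (Theorem~\ref{thm:sample}).

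\item Second, we treat two models in which the HJB equation cannot be linearized in this way. If the sensitivities differ by a factor of at most $\rho$, we lose essentially at most $\rho-1$ times the gap between the fluid bound and the optimum (Theorem~\ref{thm:unequal}). For multinomial logit demand, we obtain a polynomial-time approximation scheme (Theorem~\ref{thm:logit}).

\item Third, we show that a second sensitivity, or a third leg, makes the problem NP-hard to approximate (Theorem~\ref{thm:hard}). This classifies the problem in these two parameters. The same classification holds for learning with unknown demand (Corollary~\ref{cor:class}).
\end{itemize}

\subsection{Related Work}

The paper draws on two streams of research.

\paragraph{Network revenue management.}
Fluid prices are asymptotically optimal when capacities and demand grow together \citep{gvr97}. Adaptive versions have logarithmic loss \citep{jasin14,ao26}, and \citet{wang22} prove constant loss for re-solving under further conditions. These bounds do not give a small relative error when there are many legs with few seats each. In that regime the known guarantees are constant factors, such as $1/(L+1)$ for itineraries with at most $L$ legs \citep{ma20}; see also \citet{hu25}. Approximation schemes are known for special structures, such as laminar constraints of bounded depth \citep{anari19}. Dynamic pricing under logit demand has been studied through structural results and heuristics \citep{dong09,akcay10,zhang13}. To our knowledge, no approximation scheme was known for hub-and-spoke networks under either demand model.

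On the negative side, \citet{ppsw21} show that the optimal online policy for stochastic bipartite matching is PSPACE-hard to approximate. Their arrival distributions change from period to period, which forces decisions to be taken in a prescribed order. Our two-leg hardness result holds for stationary log-linear demand and uses a different mechanism.

\paragraph{Loss networks and approximate counting.}
The logarithmic substitution in Section~\ref{sec:loss} is classical. It gives the single-leg formula of \citet{gvr94} and underlies linearly solvable control \citep{todorov06}. On a network it produces the partition function of a loss network \citep{kelly91}, whose exact evaluation is \#P-hard \citep{louth94}. With two-leg itineraries, this is a weighted count of $b$-matchings. Polynomial-time sampling on general graphs was proved for $b=1$ by \citet{js89} and for $b\le7$ by \citet{huang16}. \citet{chengu24} allow any $b$ on graphs of bounded degree. Pricing requires both degrees and capacities to be unbounded. Our proof uses the recursive coupling of \citet{chengu24}, together with the idea of \citet{chen25} of deriving a Poincar\'e inequality from paths between conditional distributions. The step we add is a pointwise bound on the law of the intermediate configurations of that coupling.

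\medskip\noindent
\textbf{Notations.} We write $\one_i$ for the $i$th unit vector, $|z|=\sum_j z_j$, and $\mu f$ for the mean of $f$ under $\mu$. The symbol $\poly(\cdot)$ denotes a polynomial bound that may change from line to line.

\section{The Classical Network Dynamic Pricing Problem}

There are $m$ legs with capacities $c_i\ge1$ and $n$ itineraries, and the horizon is $[0,1]$. Itinerary $j$ uses the legs marked by the nonzero column $A_j\in\{0,1\}^m$ of the incidence matrix $A$. The state $X_t$ is the vector of remaining capacities, with $X_0=c$. In state $x$ the available itineraries are $\calJ(x)\triangleq\{j:A_j\le x\}$. The firm posts prices $p_j\in[0,\infty]$. An infinite price closes an itinerary, and unavailable itineraries are closed. Itinerary $j$ sells at rate $\lambda_j(\bp)$, and a sale earns $p_j$ and moves the state to $x-A_j$. We consider two demand models:
\begin{align}
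\text{log-linear:}\quad&\lambda_j(\bp)=a_je^{-\alpha_jp_j},\label{eq:exp}\\
\text{logit:}\quad&\lambda_j(\bp)=\frac{\Lambda v_je^{-\alpha p_j}}{1+\sum_l v_le^{-\alpha p_l}}.\label{eq:logit}
\end{align}
Model \eqref{eq:exp} is the one used by \citet{meng26}, with $a_j=\lambda_j^0e^{\epsilon_j^0}$ and $\alpha_j=\epsilon_j^0/p_j^0$ in their notation. We call $\alpha_j$ the \emph{price sensitivity}.

Let $V(\bu)$ be the expected revenue of a nonanticipating, possibly randomized, policy $\bu$, and let $V^*\triangleq\sup_{\bu}V(\bu)$. For a function $U(t,x)$ that is continuously differentiable in $t$ with $U(1,\cdot)=0$, write $\Delta_jU(t,x)\triangleq U(t,x)-U(t,x-A_j)$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
V(\bu)=U(0,c)+\E\int_0^1\Big[\partial_tU+\sum_{j\in\calJ(X_t)}\lambda_j(\bp_t)\,(p_{j,t}-\Delta_jU)\Big](t,X_t)\dd t .
\end{equation}
For model \eqref{eq:exp}, set $\beta_j\triangleq1/\alpha_j$ and $w_j\triangleq a_j/e$. For every $b\ge0$,
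\begin{equation}\label{eq:max}
\max_{p\ge0}\ a_je^{-\alpha_jp}(p-b)=\beta_jw_je^{-b/\beta_j},\qquad\text{attained at }p=b+\beta_j .
\end{equation}
Selling itinerary $j$ at rate $y\in[0,a_j]$ earns revenue at rate $\beta_jr_j(y)$, where
\[
r_j(y)\triangleq y\,\big(1+\log(w_j/y)\big).
\]
This is an entropy at temperature $\beta_j$. The fluid upper bound is
\[
V^{\rm UB}\triangleq\max\Big\{\sum_j\beta_jr_j(y_j):\ 0\le y\le a,\ Ay\le c\Big\}\ \ge\ V^* .
\]

\begin{definition}
Let $B\ge2$ be such that $[1/B,B]$ contains $\sum_ja_j$ and every $\alpha_j$ in model \eqref{eq:exp}, or contains $\Lambda$, $\sum_jv_j$ and $\alpha$ in model \eqref{eq:logit}. The \emph{size} of the instance is $s\triangleq m+n+B+\log\max_ic_i$. A policy \emph{runs in time} $\mathcal T$ if its prices change only at sales and at times that it schedules itself, and its expected total computation, including preprocessing, is at most $\mathcal T$.
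\end{definition}

Thus running times may be polynomial in the number of potential customers, as is the cost of simulating one episode. Posting the prices $1/\alpha_j$ until the first sale shows that $V^*\ge1/\poly(s)$. It therefore suffices to control additive errors.

\section{Loss-Network Formulation}\label{sec:loss}

For $w\in\mathbb R_+^n$ and $x\in\mathbb Z^m$, define
\[
Z(w,x)\triangleq\sum_{z\in\mathbb Z_+^n:\,Az\le x}\ \prod_j\frac{w_j^{z_j}}{z_j!}.
\]
For $x\ge0$, let $\nu_{w,x}$ be the law of $z$ proportional to the summand. It is the stationary law of a loss network with link capacities $x$ and offered loads $w$. Set
\begin{equation}\label{eq:U}
U(t,x)\triangleq\log Z\big((1-t)w,x\big),\qquad
\phi_j(t,x)\triangleq\frac{Z((1-t)w,\,x-A_j)}{Z((1-t)w,\,x)}=\nu_{(1-t)w,x}(Az+A_j\le x).
\end{equation}
So $\phi_j$ is the probability that route $j$ is not blocked. The \emph{$w$-process} is the Markov chain that starts at $c$ and sells itinerary $j$ at rate $w_j\phi_j(t,X_t)$. A common sensitivity can be set to one by changing the unit of money.

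\begin{proposition}\label{prop:loss}
Consider model \eqref{eq:exp} with $\alpha_j=1$ for all $j$.
\begin{itemize}
\item[(i)] $V^*=U(0,c)$. The prices $p_j^*=1-\log\phi_j(t,x)$ are optimal and generate the $w$-process.
\item[(ii)] In the $w$-process, the vector $z$ of total sales has law $\nu_{w,c}$. Given $z$, the sale times are independent and uniform on $[0,1]$.
\item[(iii)] In the $w$-process, each $\phi_j(t,X_t)$ is a martingale.
\end{itemize}
\end{proposition}

The proposition holds on every network, but $Z$ has exponentially many terms. For example, with unit capacities and unit loads, $e^{V^*}$ is the number of matchings in the hypergraph of itineraries. The computational problem is to evaluate $\phi_j$.

\section{Approximation Theory and Algorithm for Two-Leg Networks}

\subsection{Sampling the Loss Network}

Write $\omega\triangleq\sum_jw_j$ and $R\triangleq1+\omega$. For an integer $M\ge\omega$, replace itinerary $j$ by $M$ \emph{items} $e$, each with column $A_e=A_j$ and weight $u_e=w_j/M$. There are $N=nM$ items. A set $S$ of items is feasible for $x$ if $\sum_{e\in S}A_e\le x$. The \emph{add--drop chain} on feasible sets picks an item $e$ uniformly at random. If $e\in S$, it drops $e$ with probability $1/2$. Otherwise it adds $e$ with probability $u_e/2$, provided the result is feasible.

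\begin{theorem}\label{thm:sample}
On a two-leg network with arbitrary capacities $x$, the add--drop chain has spectral gap at least $1/(288N^4R^6)$. Consequently, $\nu_{w,x}$ can be sampled within total variation distance $\delta$ in $\poly(nR/\delta)$ steps. Moreover, $\Var|z|\le\E|z|$ under $\nu_{w,x}$.
\end{theorem}

The proof follows the effect of removing one seat. On a two-leg network, the missing seat displaces at most one booking, which frees at most one other seat, and so on. The disturbance travels along a single trail and never branches. We show that the configurations met along this trail are at most $R^2$ times as likely as in equilibrium, however long the trail is.

\subsection{The Pricing Algorithm and Main Theoretical Results}

Algorithm~\ref{alg:price} estimates the blocking probabilities of the current state by simulation. It never stores a value function.

\begin{algorithm}[h]
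\caption{Loss-Network Pricing (unit sensitivity)}\label{alg:price}
\begin{algorithmic}[1]
\Require Network $(A,c)$, loads $w$, accuracy $\delta\in(0,1)$
\State Set $K\gets\lceil4\omega R/\delta\rceil$
\For{each time $t<1$ that is a multiple of $1/K$ or the time of a sale}
\State Draw samples from $\nu_{(1-t)w,X_t}$ with the add--drop chain
\State Estimate all $\phi_j(t,X_t)$ within $\delta/(4R)$, with failure probability at most $\delta/(2K+2\omega)$
\State For $j\in\calJ(X_t)$, project the estimate onto $[R^{-2},1]$ and call it $\hat\phi_j$
\State Post $p_j=1-\log\hat\phi_j$ for $j\in\calJ(X_t)$ until the next update
\EndFor
\end{algorithmic}
\end{algorithm}

Our first main result is that this removes the curse of dimensionality.

\begin{theorem}\label{thm:fpras}
Consider model \eqref{eq:exp} on a two-leg network with a common price sensitivity, and let $\varepsilon\in(0,1)$.
\begin{itemize}
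\item[(i)] The value $V^*$ and the optimal prices at any given $(t,x)$ can be computed to relative error $\varepsilon$, with probability at least $1-\varepsilon$, in time $\poly(s/\varepsilon)$.
\item[(ii)] For a suitable $\delta=1/\poly(s/\varepsilon)$, Algorithm~\ref{alg:price} runs in time $\poly(s/\varepsilon)$ and earns at least $(1-\varepsilon)V^*$ in expectation.
\end{itemize}
\end{theorem}

When the sensitivities differ, Proposition~\ref{prop:loss} no longer applies. One can still run a $\tilde w$-process with adjusted loads $\tilde w$, and the guarantee then degrades continuously.

\begin{theorem}\label{thm:unequal}
Fix $\rho\ge1$. Consider model \eqref{eq:exp} on a two-leg network with $\max_j\alpha_j\le\rho\min_j\alpha_j$. There is a policy $\bu$ that runs in time $\poly(s/\varepsilon)$, with degree depending on $\rho$, such that
\[
V^*-V(\bu)\le(\rho-1)(V^{\rm UB}-V^*)+\varepsilon V^* .
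\]
\end{theorem}

\begin{remark}
The small example of \citet{meng26} has $\rho=2.25$, $V^*\approx709.9$ and $V^{\rm UB}\approx741.5$. Theorem~\ref{thm:unequal} guarantees a revenue of about $670$. They report simulated revenues of $637$ for the better fluid heuristic and $693$ for $q$-learning.
\end{remark}

Under logit demand the itineraries also compete for customers. The problem then fails to decompose even when every itinerary has a single leg.

\begin{theorem}\label{thm:logit}
Consider model \eqref{eq:logit} on a two-leg network. For every $\varepsilon\in(0,1)$, there is a policy that runs in time $(n+1)^{O(\varepsilon^{-5})}\poly(s/\varepsilon)$ and earns at least $(1-\varepsilon)V^*$ in expectation.
\end{theorem}

When the total number of sales is large, the policy adds a constant markup to the prices of Algorithm~\ref{alg:price} and runs that algorithm on a random clock. The variance bound in Theorem~\ref{thm:sample} keeps this clock close to real time. No individual capacity needs to be large. When total sales are small, few states matter and dynamic programming applies.

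\section{Hardness and the Limits of Reinforcement Learning}

Our second main result is that both hypotheses of Theorem~\ref{thm:fpras} are needed. In a \emph{single-hub} network, each itinerary consists of one inbound and one outbound leg.

\begin{theorem}\label{thm:hard}
\begin{itemize}
\item[(i)] There are constants $\beta>1$ and $\varepsilon_0>0$ such that approximating $V^*$ to relative error $\varepsilon_0$ is NP-hard in model \eqref{eq:exp} on single-hub networks with $\alpha_j\in\{1,1/\beta\}$. This holds with unit capacities, at most three itineraries per leg, and all $a_j$ bounded by a constant.
\item[(ii)] Let $L\ge3$, and consider either demand model with $L$ legs per itinerary, unit capacities and a common sensitivity. If $V^*$ can be approximated within a constant factor $\zeta$ in polynomial time, then the size of a maximum $L$-dimensional matching can be approximated within any constant factor larger than $\zeta$.
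\end{itemize}
\end{theorem}

Maximum $L$-dimensional matching is NP-hard to approximate within some constant factor for $L=3$ \citep{kann91}, and within a factor of order $L/\log L$ for large $L$ \citep{hazan06}. Part~(ii) thus inherits its hardness from the offline problem. Part~(i) does not, since offline allocation on a single hub is bipartite matching. Its hardness comes from the timing of sales. A rare premium customer can be served only while two legs are both unsold, so the premium revenue depends on which legs the ordinary customers buy together.

To state the consequence for RL, suppose the learner knows $A$, $c$, $B$ and the class of the instance, but not the demand parameters. It observes sales over repeated episodes. Call a class \emph{efficiently learnable} if, for each fixed $\varepsilon>0$, some learner uses $\poly(s)$ episodes and time, and outputs a polynomial-time policy with expected revenue at least $(1-\varepsilon)V^*$.

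\begin{corollary}\label{cor:class}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider the instances of model \eqref{eq:exp} with at most $L$ legs per itinerary and at most $k$ distinct price sensitivities. This class is efficiently learnable if and only if $L=1$ or $(L,k)=(2,1)$. In all other cases, efficient near-optimal pricing is impossible even when demand is known.
\end{corollary}

In particular, no choice of neural network, test functions or decision grid gives $q$-learning a polynomial-time guarantee of near-optimality on all log-linear hub-and-spoke networks. This is a worst-case statement and does not conflict with good performance on particular instances.

\section{Conclusion and Future Work}

We have shown that two-leg networks of any size can be priced near-optimally in polynomial time, under log-linear or logit demand with one price sensitivity. A third leg makes this impossible in both models, and so does a second sensitivity in the log-linear model.

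Three questions remain open. The ratio $\beta$ in Theorem~\ref{thm:hard}(i) is large, and we do not know whether an approximation scheme exists for small fixed ratios above one. We do not know whether the scheme for logit demand can be made fully polynomial. Finally, our polynomial bounds have high degree, and we have not tested Algorithm~\ref{alg:price} numerically. If it is fast in practice, it would provide optimal benchmarks for RL on networks far beyond the reach of dynamic programming.

\appendix
\section{Proofs of Statements}

The results are proved in the order in which they were stated.

\subsection{Proof of Proposition~\ref{prop:loss}}

Since $\partial Z(w,x)/\partial w_j=Z(w,x-A_j)$, we have
\begin{equation}\label{eq:dtU}
\partial_tU=-\sum_jw_j\phi_j,\qquad \phi_j=e^{-\Delta_jU}\le1\quad\text{for }j\in\calJ(x),
\end{equation}
and $\phi_j=0$ for $j\notin\calJ(x)$. By \eqref{eq:max}, the integrand in \eqref{eq:dynkin} is nonpositive. It vanishes at the prices $1+\Delta_jU$, which sell at rates $w_j\phi_j$. This proves (i).

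A path with sales $j_1,\dots,j_k$ at times $t_1<\dots<t_k$ has density
\[
\prod_{l=1}^kw_{j_l}\phi_{j_l}(t_l,X_{t_l-})\cdot\exp\Big(\int_0^1\partial_tU(t,X_t)\dd t\Big)
=e^{U(1,X_1)-U(0,c)}\prod_{l=1}^kw_{j_l}=\frac{\prod_lw_{j_l}}{Z(w,c)} .
\]
This does not depend on the times or the order of the sales, which gives (ii). Applying (ii) from $(t,X_t)$ shows that $\phi_j(t,X_t)$ is the conditional probability of $\{A_j\le X_1\}$ given the past. This gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

For a set $F$ of items and $x\ge0$, let $\mu_{F,x}$ be the law on feasible subsets $S\subseteq F$ proportional to $\prod_{e\in S}u_e$. For a function $f$ on feasible sets, let
\[
\nabla f(S)\triangleq\max_{e\in S}|f(S)-f(S\setminus\{e\})|,\qquad\nabla f(\varnothing)\triangleq0 .
\]

\begin{lemma}\label{lem:seat}
Let $x_i\ge1$, $\mu=\mu_{F,x}$ and $\mu'=\mu_{F,x-\one_i}$. Then
\begin{itemize}
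\item[(a)] $\mu'\le R\mu$ pointwise;
\item[(b)] the mean of $|S|$ under $\mu'$ is at most its mean under $\mu$;
\item[(c)] $|\mu f-\mu'f|\le6NR^2\,\mu(\nabla f)$ for every $f$.
\end{itemize}
\end{lemma}

\begin{proof}
A set that fills leg $i$ consists of one item using leg $i$ and a set feasible for $x-\one_i$. So the normalizing constant of $\mu$ is at most $1+\sum_eu_e\le R$ times that of $\mu'$. This proves (a).

\emph{The coupling.} Following \citet{chengu24}, we construct $S\sim\mu$ and $S'\sim\mu'$ by revealing one item at a time in both sets. Let $F'$ be the set of unrevealed items, and let $y$ and $y'$ be the residual capacities on the two sides. We maintain that $y$ and $y'$ are equal, or differ by one unit on a single leg, called the defect.

If there is no defect, or no item of $F'$ uses it, then $\mu_{F',y}=\mu_{F',y'}$ and we complete the two sets identically. Otherwise, call the side with the extra unit rich and the other side poor. The poor law is the rich law conditioned on the defect leg not being full. The expected number of items on that leg is therefore no larger under the poor law. Hence some $e\in F'$ using that leg is at least as likely under the rich law as under the poor law. Reveal $e$ on each side with its probability under $\mu_{F',y}$ or $\mu_{F',y'}$, in such a way that the poor side takes $e$ only if the rich side does.

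If the sides agree, the defect is unchanged. If only the rich side takes $e$, the capacities on the defect leg become equal. In that case the second leg of $e$, if it has one, becomes the defect, and the rich and poor sides exchange roles. By induction on $|F'|$, given the joint history at any step, the unrevealed parts of $S$ and $S'$ have laws $\mu_{F',y}$ and $\mu_{F',y'}$.

The disagreements $e_1,\dots,e_r$ lie alternately in $S$ and in $S'$, starting with $S$. Thus $|S'|\le|S|$, which proves (b).

\emph{The intermediate configurations.} On the event $\{2l-1\le r\}$, let
\[
H_l\triangleq S\,\triangle\,\{e_1,\dots,e_{2l-1}\}.
\]
Stop the construction just after $e_{2l-1}$ is revealed. Then $H_l$ is the union of the revealed part of $S'$ and the unrevealed part of $S$. The set $S$ has just taken $e_{2l-1}$, so either $y=y'$ or $y=y'-\one_{i'}$ for some leg $i'$. By (a), $\mu_{F',y}\le R\mu_{F',y'}$. Given the stopped history, the law of $H_l$ is therefore at most $R$ times the law of $S'$. Summing over stopped histories and using (a) again, we obtain for every set $H$
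\begin{equation}\label{eq:dom}
\Prob(2l-1\le r,\ H_l=H)\le R\,\mu'(H)\le R^2\mu(H).
\end{equation}

Consider the sequence of feasible sets $S,H_1,\dots,H_{\lceil r/2\rceil},S'$. If $H$ and $H'$ are consecutive terms, each has at most one item outside $H\cap H'$. Hence $|f(H)-f(H')|\le\nabla f(H)+\nabla f(H')$. Summing along the sequence and applying \eqref{eq:dom} for each $l\le N$ gives
\[
\E|f(S)-f(S')|\le2(1+R+NR^2)\,\mu(\nabla f),
\]
which proves (c).
\end{proof}

\emph{The spectral gap.} Now let $\mu$ be the law on all $N$ items with capacities $x$. Reveal the items in a fixed order, and write $\Var_\mu f$ as the sum of the $N$ expected conditional variances of the resulting martingale increments.

Consider item $e$. Let $P$ be the set of earlier items that were taken, $y$ the residual capacity, and $F$ the set of later items. The increment vanishes unless $A_e\le y$. In that case let $q$ be the conditional probability of taking $e$, and put $\mu_0=\mu_{F,y}$ and $\mu_1=\mu_{F,y-A_e}$. The conditional variance is $q(1-q)D^2$, where
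\[
D=\mu_1\big[f(P\cup\{e\}\cup\cdot)-f(P\cup\cdot)\big]+(\mu_1-\mu_0)\big[f(P\cup\cdot)\big].
\]
Let $g_1=\mu_1[(\nabla f)(P\cup\{e\}\cup\cdot)]$ and $g_0=\mu_0[(\nabla f)(P\cup\cdot)]$. The first term of $D$ is at most $g_1$ in absolute value. To bound the second, remove the at most two seats of $A_e$ one at a time. Parts (c) and (a) of Lemma~\ref{lem:seat} give the bound $6NR^2(1+R)g_0$. So $|D|\le12NR^3(g_0+g_1)$. By the Cauchy--Schwarz and Jensen inequalities,
\[
q(1-q)(g_0+g_1)^2\le qg_1^2+(1-q)g_0^2\le\mu\big[(\nabla f)^2\mid P\big].
\]
Summing over the items yields
\[
\Var_\mu f\le144N^3R^6\sum_S\mu(S)\sum_{e\in S}\big(f(S)-f(S\setminus\{e\})\big)^2 .
\]
The add--drop chain is reversible for $\mu$, and its Dirichlet form is the double sum divided by $2N$. This proves the bound on the gap.

\emph{Sampling.} The chain is lazy, and $\mu(\varnothing)\ge\prod_e(1+u_e)^{-1}\ge e^{-\omega}$. Started from $\varnothing$, it is within distance $\delta/2$ of $\mu$ after $O(N^4R^6(\omega+\log(2/\delta)))$ steps.

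To compare $\mu$ with $\nu_{w,x}$, draw $z\sim\nu_{w,x}$ and give each booking an independent uniform label in $\{1,\dots,M\}$. Conditioned on no two bookings of one itinerary sharing a label, $z$ has weight proportional to $\prod_j\binom{M}{z_j}(w_j/M)^{z_j}$. This is the law of the itinerary counts under $\mu$. Since $\E[z_j(z_j-1)]=w_j^2Z(w,x-2A_j)/Z(w,x)\le w_j^2$, the conditioning event fails with probability at most $\omega^2/(2M)$. It suffices to take $M=\lceil R^2/\delta\rceil$.

\emph{The variance bound.} Write $\E_x$ for expectation under $\nu_{w,x}$. Letting $M\to\infty$ in Lemma~\ref{lem:seat}(b) shows that $\E_x|z|$ is nondecreasing in $x$. Weighting $\nu_{w,x}$ by $z_j$ gives the law of $z+\one_j$ with $z\sim\nu_{w,x-A_j}$. Therefore
\[
\E_x\big[|z|(|z|-1)\big]=\sum_{j\in\calJ(x)}\E_x[z_j]\;\E_{x-A_j}|z|\le(\E_x|z|)^2,
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:fpras}}

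The vectors $z$ with $z_j\ge1$ contribute at most $w_jZ(w,x-A_j)$ to $Z(w,x)$. As in Lemma~\ref{lem:seat}(a), this gives $Z(w,x)\le R\,Z(w,x-\one_i)$ when $x_i\ge1$. Also $\partial_tU\in[-\omega,0]$ by \eqref{eq:dtU}. Hence
\begin{equation}\label{eq:phi}
R^{-2}\le\phi_j\le1,\qquad|\partial_t\phi_j|\le\omega,\qquad j\in\calJ(x).
\end{equation}
Each $\phi_j$ is the probability of an event under a law that Theorem~\ref{thm:sample} lets us sample. By Hoeffding's inequality, it can be estimated to any inverse-polynomial accuracy and failure probability in polynomial time. Part (i) follows from \eqref{eq:phi} and the formulas $p_j^*=1-\log\phi_j$ and $V^*=\int_0^1\sum_jw_j\phi_j(t,c)\dd t$. Part (ii) uses the next lemma, which holds for arbitrary loads $w$.

\begin{lemma}\label{lem:impl}
The process that sells at the rates $w_j\hat\phi_j$ of Algorithm~\ref{alg:price} can be run in expected time $\poly(sR/\delta)$. It can be coupled with the $w$-process so that, with probability at least $1-\delta$, the two make the same sales at the same times and $|\hat\phi_j-\phi_j|\le\delta/R$ throughout.
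\end{lemma}

\begin{proof}
The total sales rate is at most $\omega$, so the expected number of updates is at most $K+\omega$. This gives the running time. It also shows that some estimate fails with probability at most $\delta/2$. Until a failure, \eqref{eq:phi} gives $|\hat\phi_j-\phi_j|\le\delta/(4R)+\omega/K\le\delta/(2R)$. Couple the jumps maximally. The two processes then separate at rate at most $\omega\delta/(2R)\le\delta/2$.
\end{proof}

The revenue rate $\sum_jw_j\phi_j(1-\log\phi_j)$ is bounded and Lipschitz in $\phi_j\in[R^{-2},1]$, with constants $\poly(R)$. By Lemma~\ref{lem:impl}, Algorithm~\ref{alg:price} loses at most $\poly(R)\,\delta$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:unequal}}

Choose the unit of money so that $1\le\beta_j\le\rho$. Let $d(y,\hat y)\triangleq y\log(y/\hat y)-y+\hat y\ge0$. For $\theta\in\mathbb R_+^n$, set
\[
\tilde w_j=w_je^{(\beta_j-1)\theta_j},\qquad\hat y_j=w_je^{-\theta_j},\qquad\tilde r_j(y)=y\big(1+\log(\tilde w_j/y)\big).
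\]
Direct calculation gives
\begin{equation}\label{eq:split}
\beta_jr_j(y)=\tilde r_j(y)+(\beta_j-1)\big[\hat y_j-d(y,\hat y_j)\big].
\end{equation}
Since $\tilde w\ge w$, the sales rates of any policy are also feasible in the instance with loads $\tilde w$ and unit sensitivity. Proposition~\ref{prop:loss} and \eqref{eq:split} therefore imply
\[
V^*\le\Phi(\theta)\triangleq\log Z(\tilde w,c)+\sum_j(\beta_j-1)\hat y_j .
\]

\emph{The policy.} Post the prices that generate the rates $\lambda_j(t)$ of the $\tilde w$-process. If such a price would be negative, close the itinerary, simulate its sales internally and write off the seats. This only increases revenue.

Let $y_j=\E\int_0^1\lambda_j\dd t$, and let $D_j=r_j(y_j)-\E\int_0^1r_j(\lambda_j)\dd t$, which is nonnegative by concavity. Let $G=\sum_j\beta_jr_j(y_j)$. We have $G\le V^{\rm UB}$, because $Ay\le c$ and $r_j(y_j)<0$ whenever $y_j>a_j$. Since $\tilde r_j-r_j$ is linear, Proposition~\ref{prop:loss} gives $\log Z(\tilde w,c)=\sum_j[\tilde r_j(y_j)-D_j]$. By \eqref{eq:split},
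\[
G-\sum_jD_j=\Phi(\theta)-\xi\ge V^*-\xi,\qquad\text{where }\xi\triangleq\sum_j(\beta_j-1)\,d(y_j,\hat y_j).
\]
In particular, $\sum_jD_j\le V^{\rm UB}-V^*+\xi$. The policy earns at least
\begin{equation}\label{eq:rho}
G-\rho\sum_jD_j\ge V^*-(\rho-1)(V^{\rm UB}-V^*)-\rho\,\xi .
\end{equation}

\emph{Choosing $\theta$.} We have $\partial_j\Phi=(\beta_j-1)(y_j-\hat y_j)$. Here $y_j=\tilde w_jZ(\tilde w,c-A_j)/Z(\tilde w,c)\le\tilde w_j$ can be estimated by Theorem~\ref{thm:sample}. Start from $\theta=0$, and estimate the partial derivatives within $\delta$ at each step. While some estimate exceeds $2\delta$ in absolute value, move that coordinate by a fixed step $h\le1$ in the descent direction.

A coordinate is raised only when $(\beta_j-1)\hat y_j>\delta$. It is lowered only when $y_j>\hat y_j$, which is impossible at $\theta_j=0$. So $\theta\ge0$ throughout, and
\begin{equation}\label{eq:box}
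\theta_j>0\quad\Longrightarrow\quad(\beta_j-1)\hat y_j\ge\delta/e .
\end{equation}
Consequently all loads $\tilde w_j$ are $\poly(s/\delta)$, with degree depending on $\rho$. The second derivatives $\partial_j^2\Phi=(\beta_j-1)^2\Var z_j+(\beta_j-1)\hat y_j$ are then bounded by some $C=\poly(s/\delta)\ge1$. With $h=\delta/C$, each move lowers $\Phi$ by at least $\delta h/2$. Since $\Phi\ge0$ and $\Phi(0)\le\rho\omega$, the procedure stops after polynomially many moves.

At that point $|\partial_j\Phi|\le3\delta$ for all $j$. If $\theta_j>0$, then \eqref{eq:box} and $d(y,\hat y)\le(y-\hat y)^2/\hat y$ bound the $j$th term of $\xi$ by $9e\delta$. If $\theta_j=0$, then $y_j\le\hat y_j$, so $d(y_j,\hat y_j)\le\hat y_j-y_j$ and the term is at most $3\delta$. Thus $\xi\le25n\delta$.

Take $\delta=1/\poly(s/\varepsilon)$ in \eqref{eq:rho}, and make the total failure probability of the estimates at most $\varepsilon/3$. Finally, implement the $\tilde w$-process by Lemma~\ref{lem:impl} with sufficiently small inverse-polynomial error, as in the previous proof. \qed

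\subsection{Proof of Theorem~\ref{thm:logit}}

Take $\alpha=1$. For $\kappa\ge1$, let $w_j=\Lambda v_je^{-\kappa}/\kappa$, and define $U$ and $\phi_j$ by \eqref{eq:U}. With $z\sim\nu_{w,c}$, set
\[
Y\triangleq\E|z|=\sum_jw_j\phi_j(0,c),\qquad\bar Y\triangleq\Lambda(1-1/\kappa).
\]

\emph{An upper bound.} Given prices $\bp$, let $Q=1+\sum_jv_je^{-p_j}$. Then $\sum_j\lambda_j=\Lambda(1-1/Q)$, and for each open itinerary
\[
p_j-\Delta_jU=\log(w_j\phi_j/\lambda_j)+\kappa+\log(\kappa/Q).
\]
The inequality $\log u\le u-1$ gives
\[
\sum_j\lambda_j(p_j-\Delta_jU)\le\sum_jw_j\phi_j+\Lambda(1-1/Q)\big(\kappa-1+\log(\kappa/Q)\big).
\]
The last term has derivative $\Lambda Q^{-2}(\kappa-Q+\log(\kappa/Q))$ in $Q$, so it is largest at $Q=\kappa$. By \eqref{eq:dynkin} and \eqref{eq:dtU}, on any network,
\begin{equation}\label{eq:logitUB}
V^*\le U(0,c)+(\kappa-1)\bar Y .
\end{equation}

The difference $Y-\bar Y$ is positive at $\kappa=1$ and negative at $\kappa=1+B$. It is $\poly(s)$-Lipschitz in $\kappa$, since $|\mathrm dY/\mathrm d\kappa|\le2\Var|z|\le2Y$. A grid search with Theorem~\ref{thm:sample} thus finds $\kappa\in[1,1+B]$ with $|Y-\bar Y|\le1$, except with probability $\varepsilon$. Fix this $\kappa$. In each of the two cases below the relative loss is $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

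\emph{Case 1: $\bar Y\ge17\varepsilon^{-4}$.} Keep a virtual clock $\sigma$. Post the prices $p_j=\kappa-\log\phi_j(\sigma,X)$, and advance the clock at speed $\mathrm d\sigma/\mathrm dt=\kappa/Q$. In real time, itinerary $j$ sells at rate $\kappa w_j\phi_j/Q$. In virtual time the state is therefore exactly the $w$-process. Since $Q=1+(\kappa/\Lambda)\sum_jw_j\phi_j$, reaching virtual time $\sigma$ takes real time
\begin{equation}\label{eq:clock}
\frac\sigma\kappa+\frac{C_\sigma}\Lambda,\qquad C_\sigma\triangleq\int_0^\sigma\sum_jw_j\phi_j\dd\sigma' .
\end{equation}

Ignore the real deadline for the moment. By Proposition~\ref{prop:loss}, the expected revenue up to $\sigma=1$ is $\hat V\triangleq U(0,c)+(\kappa-1)Y$. All prices are at least $\kappa$, so $\hat V\ge\kappa Y$. Then \eqref{eq:logitUB} gives $V^*\le(1+1/Y)\hat V$.

Let $\eta=Y^{-1/4}\le\varepsilon/2$, and let $\mathcal R$ be the revenue earned by virtual time $1-\eta$. The revenue rate $\sum_jw_j\phi_j(\kappa-\log\phi_j)$ is a concave function of the martingales $\phi_j$, so its mean is nonincreasing in $\sigma$. Hence $\E\mathcal R\ge(1-\eta)\hat V$. Along every path $U$ is nonnegative and nonincreasing, so its downward jumps $-\log\phi_j$ sum to at most $U(0,c)$. Thus $\mathcal R\le U(0,c)+\kappa|z|$. Since $\E|z|^2\le Y^2+Y$, we get $(\E\mathcal R^2)^{1/2}\le3\hat V$.

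By Proposition~\ref{prop:loss}(ii), the number of sales by virtual time $1-\eta$ is a binomial thinning of $|z|$. It has mean $(1-\eta)Y$ and, by Theorem~\ref{thm:sample}, variance at most $Y$. Its difference from the compensator $C_{1-\eta}$ has mean zero and variance at most $Y$. So $\Var C_{1-\eta}\le4Y$. Since $\eta Y\ge4$, Chebyshev's inequality gives
\[
\Prob(C_{1-\eta}>Y-2)\le\frac{16}{\eta^2Y}=16\eta^2 .
\]

The actual policy uses $\hat\phi_j$ in place of $\phi_j$, with Algorithm~\ref{alg:price} run in virtual time and $\delta=\varepsilon^2/R$. It stops selling at virtual time $1-\eta$. Suppose the coupling of Lemma~\ref{lem:impl} succeeds and $C_{1-\eta}\le Y-2$. Then the actual compensator is at most $Y-1\le\bar Y$, so by \eqref{eq:clock} the policy finishes by the real deadline. Each price is within $R\delta=\varepsilon^2$ of its ideal value, so the revenue is at least $(1-\varepsilon^2)\mathcal R$. The complementary event has probability at most $5\varepsilon^2$. By the Cauchy--Schwarz inequality, it contributes $O(\varepsilon)\hat V$ to $\E\mathcal R$. The policy therefore earns $(1-O(\varepsilon))V^*$.

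\emph{Case 2: $\bar Y<17\varepsilon^{-4}$.} We claim that every policy makes $O(\varepsilon^{-4})$ sales in expectation. If $\kappa\ge2$, this follows from $\Lambda\le2\bar Y$.

If $\kappa<2$, every policy has $\lambda_j\le\Lambda v_j\le15w_j$. Fix any $z$ with $Az\le c$. The legs that $z$ fills have total capacity at most $2|z|$, which bounds the sales of all itineraries using those legs. The other itineraries have expected sales at most $15\sum_jw_j\one\{Az+A_j\le c\}$. Averaging over $z\sim\nu_{w,c}$ bounds the expected sales by $17Y$. This proves the claim.

The expected revenue obtainable after any stopping time is at most $V^*$. By Markov's inequality, closing all itineraries after $k=O(\varepsilon^{-5})$ sales therefore loses at most $\varepsilon V^*$. The truncated problem has at most $(n+1)^k$ states. The maximization in its HJB equation is one-dimensional, because optimal logit prices add a common markup to the opportunity costs. Euler's scheme with step $h\le1/\Lambda$ is monotone and commutes with constants, so it is nonexpansive in the supremum norm and has error $\poly(s)\,h$. By \eqref{eq:dynkin}, applied to the truncated problem, the corresponding greedy prices lose at most $\poly(s)\,h$. Taking $h=1/\poly(s/\varepsilon)$ completes the proof. \qed

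\subsection{Proof of Theorem~\ref{thm:hard}}

\emph{Part (i).} We use the following fact: there is $\eta>0$ such that it is NP-hard to approximate the maximum cut $\mathrm{mc}(G)$ of a cubic graph $G$ to relative error $\eta$ \citep{alimonti00}. Let $G$ have $n_0$ vertices. It has $3n_0/2$ edges, so $\mathrm{mc}(G)\ge3n_0/4$. We choose constants $\gamma$, $k$, $w$ and $\beta$ in this order, all independent of $G$.

\emph{Step 1: the interaction.} For independent uniform variables $\tau_1,\tau_2,\tau_3$ on $[0,1]$, define
\[
I_2=\E\,e^{2\gamma(\tau_1\wedge\tau_2)},\qquad
I_1=\E\,e^{\gamma(\tau_1\wedge\tau_2)+\gamma(\tau_1\wedge\tau_3)},\qquad
I_0=\big(\E\,e^{\gamma(\tau_1\wedge\tau_2)}\big)^2 .
\]
We have $\Var(\tau_1\wedge\tau_2)=1/18$ and $\mathrm{Cov}(\tau_1\wedge\tau_2,\tau_1\wedge\tau_3)=\Var(\tau_1-\tau_1^2/2)=1/45$. Expanding in cumulants,
\[
\chi\triangleq\log\frac{I_2I_0}{I_1^2}=\Big(\frac1{18}-\frac2{45}\Big)\gamma^2+O(\gamma^3)=\frac{\gamma^2}{90}+O(\gamma^3).
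\]
Fix a rational $\gamma\in(0,1)$ with $\chi>0$. Fix integers $k>4/(\chi\eta)$ and $w\ge2^{36k}e^{12k}$.

\emph{Step 2: the network.} For each vertex of $G$, create $36k$ legs of capacity one, arranged in a cycle. Odd legs are inbound and even legs are outbound. Each pair of consecutive legs forms an \emph{economy} itinerary, with $\beta_j=1$ and $w_j=w$. The cycle has two perfect matchings: orientation $1$ pairs the legs $(2l-1,2l)$, and orientation $0$ pairs the legs $(2l,2l+1)$.

Divide each cycle into $6k$ blocks of six consecutive legs, each starting at an odd leg. Give $2k$ blocks to each incident edge of $G$. Each block holds one \emph{site}, which is either its legs $(3,4)$, of type $1$, or its legs $(2,3)$, of type $0$. For each edge $uv$ of $G$, form $2k$ \emph{contacts}, using each site once. Of these, $k$ pair a type-$1$ site of $u$ with a type-$0$ site of $v$, and $k$ pair a type-$0$ site of $u$ with a type-$1$ site of $v$.

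Each contact carries two \emph{premium} itineraries, which join the inbound leg of each site to the outbound leg of the other. They have $\beta_j=\beta$ and $w_j=\gamma/\beta$. There are $6kn_0$ premium itineraries, and $12k$ of them touch each cycle. Each leg lies on two economy itineraries and at most one premium itinerary.

\emph{Step 3: premium demand acts as a rent.} Let $\mathcal P(x)$ be the set of premium itineraries available in state $x$. Define
\[
W(t,x)\triangleq\sum_{\mathcal M}w^{|\mathcal M|}\int_{[t,1]^{\mathcal M}}\exp\Big(\gamma\sum_{\{i,i'\}\in\mathcal P(x)}(\tau_i\wedge\tau_{i'}-t)\Big)\dd\tau .
\]
The sum is over sets $\mathcal M$ of leg-disjoint economy itineraries available in $x$, and the integral is over their sale times. Here $\tau_i$ is the sale time of the itinerary of $\mathcal M$ that uses leg $i$, or $1$ if there is none. Splitting according to the earliest sale gives
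\[
W(t,x)=e^{\gamma|\mathcal P(x)|(1-t)}+\sum_{j\in\calJ(x)\setminus\mathcal P(x)}w\int_t^1e^{\gamma|\mathcal P(x)|(t'-t)}\,W(t',x-A_j)\dd t' .
\]
Hence $\tilde U\triangleq\log W$ vanishes at $t=1$ and satisfies
\begin{equation}\label{eq:rent}
\partial_t\tilde U+\sum_{j\in\calJ(x)\setminus\mathcal P(x)}we^{-\Delta_j\tilde U}+\gamma|\mathcal P(x)|=0 .
\end{equation}

The function $W$ is nondecreasing in $x$. Also $W(t,x)\le e^\gamma(1+2w)\,W(t,x-\one_i)$ when $x_i=1$. To see this, drop the premium term at leg $i$, which is at most $\gamma$. Then delete from $\mathcal M$ the itinerary using leg $i$, if there is one, which can only increase the remaining terms. Thus
\[
0\le\Delta_j\tilde U\le C_1\triangleq2\gamma+2\log(1+2w).
\]

Now apply \eqref{eq:dynkin} with $\tilde U$. By \eqref{eq:max}, the maximal contribution of an available premium itinerary is $\gamma e^{-\Delta_j\tilde U/\beta}\in[\gamma-\gamma C_1/\beta,\ \gamma]$. Fix an integer $\beta\ge6kC_1$. By \eqref{eq:rent}, the maximized integrand lies in $[-n_0,0]$. Therefore
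\begin{equation}\label{eq:VW}
\log W(0,c)-n_0\le V^*\le\log W(0,c).
\end{equation}

\emph{Step 4: evaluating $W(0,c)$.} First consider the sets $\mathcal M$ that are perfect on every cycle. They correspond to orientations $\sigma\in\{0,1\}^{n_0}$. The two legs of a site are sold together exactly when the orientation of its cycle equals its type. The sales that cover a site lie inside its block, so different contacts involve independent sale times. A contact contributes the factor $I_2$, $I_1$ or $I_0$ according as two, one or none of its sites are sold together. An edge $uv$ therefore contributes $(I_2I_0)^k$ if $\sigma_u\ne\sigma_v$, and $I_1^{2k}$ otherwise. The total over these sets is
\[
W_{\rm perf}=w^{18kn_0}I_1^{3kn_0}\sum_\sigma e^{k\chi\,\mathrm{cut}(\sigma)} .
\]

For any other $\mathcal M$, replace the matching on each imperfect cycle by orientation $1$. Each replacement multiplies $w^{|\mathcal M|}$ by at least $w$ and changes the exponent by at most $12k$. A cycle has at most $2^{36k}$ matchings. Hence
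\[
W_{\rm perf}\le W(0,c)\le\big(1+2^{36k}e^{12k}/w\big)^{n_0}W_{\rm perf}\le2^{n_0}W_{\rm perf}.
\]
The sum over $\sigma$ is within a factor $2^{n_0}$ of its largest term. Together with \eqref{eq:VW}, this gives
\[
\big|V^*-C_2n_0-k\chi\,\mathrm{mc}(G)\big|\le2n_0,\qquad C_2\triangleq18k\log w+3k\log I_1 .
\]
In particular $V^*\le C_3n_0$ for a constant $C_3$. An estimate of $V^*$ with relative error $\varepsilon_0=1/C_3$ determines $\mathrm{mc}(G)$ within $3n_0/(k\chi)<\eta\,\mathrm{mc}(G)$. This proves (i).

\emph{Part (ii).} Given an $L$-dimensional matching instance with $n$ tuples, create a leg of capacity one for each element and an itinerary for each tuple. Let $\alpha_j=1$ and $w_j=w=(n+1)^k$, for a constant $k\ge3$. If the maximum matching has size $\ell$, there are at most $(n+1)^\ell$ matchings. Proposition~\ref{prop:loss} gives
\[
\ell\log w\le V^*\le(1+1/k)\,\ell\log w .
\]
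Since $k$ is arbitrary, this proves the claim for log-linear demand.

For logit demand, take $\Lambda=k\omega$ and $v_j=a_j/\Lambda$. By \eqref{eq:logitUB} with $\kappa=1$, the logit optimum is at most the log-linear optimum. Conversely, the logit prices $p_j^*+\log(1-\sum_lw_l\phi_l/\Lambda)$ generate the $w$-process. They are at least $(1-2/k)p_j^*$, because $p_j^*\ge1$. So the two optima agree within a factor $1-2/k$. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

\emph{The tractable cases.} Suppose first that demand is known. For $(L,k)=(2,1)$, use Theorem~\ref{thm:fpras}. For $L=1$, the problem separates by leg. Each leg can be limited to $\lceil B/\varepsilon\rceil$ sales and solved by Euler's scheme, as in Case~2 of the proof of Theorem~\ref{thm:logit}.

When demand is unknown, post one constant price $p\in\{0,1/B\}$ on all itineraries, and record the first sale and its time $\tau$. Then
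\[
a_je^{-\alpha_jp}=\frac{\Prob(\tau\le1\text{ and the first sale is }j)}{\E[\tau\wedge1]},
\]
and the denominator is at least $1/(1+B)$. So $\poly(s/\delta)$ episodes determine all $a_j$ and $a_je^{-\alpha_j/B}$ within $\delta$, with probability $1-\delta$. Their ratio determines $\alpha_j$ within $O(B\sqrt\delta)$ whenever $a_j\ge\sqrt\delta$. For smaller $a_j$, any value in $[1/B,B]$ will do. With a common sensitivity, use the estimate from the itinerary with the largest estimated $a_j$.

The fitted and true models then have sales rates and revenue rates that are bounded by $\poly(s)$ and differ by at most $\poly(s)\sqrt\delta$, uniformly in the prices. Coupling the sales shows that the expected revenues of any policy in the two models differ by at most $\poly(s)\sqrt\delta$. It remains to solve the fitted model.

\emph{The other cases.} Each of them contains the instances of Theorem~\ref{thm:hard}(i), or those of Theorem~\ref{thm:hard}(ii) with $L=3$. Given such an instance, we can simulate the learner and then its output policy in expected polynomial time. The integrated revenue rate $\int_0^1\sum_jp_j\lambda_j\dd t$ is an unbiased estimate of the expected revenue, and it lies in $[0,\sum_j\beta_jw_j]$. Polynomially many repetitions therefore estimate $V^*$ to relative error $2\varepsilon$ with high probability. For a small constant $\varepsilon$, Theorem~\ref{thm:hard} then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. The argument is unchanged if the learner is given the demand parameters. \qed

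\end{document}
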